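# Estimation of common factors up to a single rotation under many structural breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loadings of a large dimensional factor model break, principal components recover the factors only up to a different rotation in each regime. We determine how much instability is compatible with recovering them up to one rotation over the whole sample, without assuming that the factors are stationary. Regimes are linked by a symmetry condition, which is a normalization for nonrandom piecewise constant loadings and holds for the structural factors under exchangeable random breaks. Consider $N$ series, $T$ dates and at least two factors. If each regime lasts at least $T/Q$ dates, and the number, dates and sizes of the breaks are unknown, uniformly consistent estimation is possible if and only if $Q=o(\min\{N,T^{1/2}\})$. If the loadings may change at every date, with total variation $Q$ in their cross moments, it is possible if and only if $Q=o(\min\{N,T^{1/3}\})$, and the minimax rate is $(Q/N)^{1/2}+(Q^3/T)^{1/2}$. A three-step procedure attains both thresholds. Every loading may therefore be replaced a diverging number of times without the factors being lost.

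*JEL classification:* C13, C33, C38

*Keywords:* Factor model; Minimax rate; Principal component; Procrustes rotation; Structural change; Time-varying loadings

## 1. Introduction

Large dimensional factor models summarize many economic time series by a few latent ones. The estimated factors then enter forecasting regressions and vector autoregressions, and their volatilities are compared across decades. These uses rest on a basic property of principal component analysis (PCA): with constant loadings, it estimates the factors up to a rotation that is the same at all dates (Stock and Watson, 2002; Bai and Ng, 2002; Bai, 2003). Over long samples, however, loadings change.

Work on this problem falls mainly into two groups. The first locates the changes or smooths over them. Ma and Su (2018) estimate an unknown number of breaks and their exact dates; see also Bai et al. (2020), Baltagi et al. (2021) and Duan et al. (2026). Motta et al. (2011) and Su and Wang (2017) study smoothly varying loadings. PCA within a regime or window has its own rotation, and Ma and Su point out that a model with $R$ factors needs $R^2$ restrictions at every date. The five breaks they find in U.S. data thus leave six separately rotated sets of factors. For smooth loadings, Cheung (2024) and Liu et al. (2025) remove the local rotation through further identification restrictions. One can also hold the factor covariance fixed, but its changes are often the object of interest.

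The second group keeps a single rotation by ignoring the instability. Stock and Watson (2002) and Bates et al. (2013) ask how much of it full-sample PCA can tolerate. For persistent changes, such as breaks and random walks, their sufficient conditions make the cumulative change in a typical loading vanish.

In this paper we ask how much instability *any* estimator can tolerate, and give a sharp answer. We assume that nearby loadings are positively and symmetrically related, and we allow the second moments of the factors to vary over time. The amount of instability is an integer $Q$, roughly the number of times that a loading is renewed in the sample. For breaks at least $T/Q$ dates apart, the threshold for consistency is $Q\asymp\min\{N,T^{1/2}\}$. This remains the threshold for nonrandom loadings, the case studied by Ma and Su. When the number of breaks is unrestricted, the threshold is $Q\asymp\min\{N,T^{1/3}\}$. Our estimator starts from the blockwise PCA of Ma and Su, selects some blocks as anchors, and links the anchors by Procrustes rotations. It does not estimate the break dates, so the breaks need not be detectable.

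There are three main difficulties. First, errors accumulate along the chain, and adding up the usual PCA error bounds does not reach the thresholds. We show that PCA error affects a link only at second order, and we control the remaining product of random rotations by a martingale argument. Second, an anchor may contain an unnoticed break. We give a selection rule under which such a break also has only a second-order effect. Third, the lower bounds must show that no method avoids the accumulation. The $T^{1/3}$ bound uses small symmetric distortions of the factors. These are hidden by serial correlation in the errors, and they compound into a large rotation because they do not commute with the breaks.

The closest work is Koo et al. (2024). They put the factors before and after one given break on a common basis by projection, assuming that the shift is orthogonal to the pre-break loadings, and obtain a second-order rate for that link. They do not treat a growing number of links or lower bounds. For dynamic graph embeddings, Dalla Riva (2026) discusses the diffusive accumulation of Procrustes errors and the rotation acquired along a path, known as holonomy. Procrustes alignment itself is classical (Schönemann, 1966), and its interpretation as parallel transport is familiar in physics (Uhlmann, 1986). To our knowledge, the rates and thresholds below are new.

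Section 2 presents the model and the procedure, and Section 3 the asymptotic theory. Section 4 treats the choice of $R$ and $Q$. Section 5 concludes. Proofs are in the appendix.

## 2. The factor model and estimation procedure

We write $A'$, $\|A\|$ and $\|A\|_{\rm sp}$ for the transpose, Frobenius norm and spectral norm of $A$, and $\|A\|_2=(E\|A\|^2)^{1/2}$. If a square matrix has singular value decomposition $A=VDW'$, its *polar factor* is $\mathcal O(A)=VW'$. When this is not unique, all statements hold for every choice. A *frame* is an $N\times R$ matrix with orthonormal columns. Frames $U_1,U_2$ are *aligned* if $U_1'U_2$ is symmetric and positive semidefinite. To align $U_2$ with $U_1$ is to replace it by $U_2\mathcal O(U_2'U_1)$.

### 2.1. The factor model

We observe the $N$-vectors
$$X_t=\Lambda_tF_t+e_t,\qquad t=1,\dots,T,$$
where $\Lambda_t=(\lambda_{1t},\dots,\lambda_{Nt})'$ is $N\times R$ and may be random. For a set $S$ of dates, $X_S$ and $e_S$ are the corresponding $N\times|S|$ matrices. Define
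$$M_{st}=N^{-1}\Lambda_s'\Lambda_t,\qquad K_{st}=EM_{st},\qquad \zeta_{st}=N^{-1}(\Lambda_t-\Lambda_s)'(\Lambda_t+\Lambda_s).$$
The product $\Lambda_tF_t$ is unchanged by a date-specific change of basis, so some condition must connect different dates. We use
$$K_{tt}=I,\qquad K_{st}\text{ is symmetric and positive definite for nearby }s,t.\tag{2.1}$$
This condition has two readings.

First, suppose the loadings are nonrandom and piecewise constant, and adjacent loading matrices have a nonsingular cross product. Then (2.1), for adjacent regimes, is a *normalization*. To obtain it, orthonormalize the loadings in each regime and align each regime with its predecessor. By uniqueness of the polar decomposition, the result is unique up to one orthogonal matrix. Among representations with $\Lambda_t'\Lambda_t/N=I$, it makes every jump in the loadings as small as possible.

Second, for random loadings, $E\zeta_{st}=0$ says that the change in the loadings is orthogonal on average to their mid-level. The symmetric and skew-symmetric parts of this equation are $K_{ss}=K_{tt}$ and $K_{st}=K_{st}'$. It holds whenever each pair $(\lambda_{is},\lambda_{it})$ is exchangeable. One constant change of basis then gives $K_{tt}=I$, so the target is the structural factor itself.

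Positive definiteness requires some memory to survive each break. Some such condition is necessary: if a break replaces all loadings by independent standard normal vectors, rotating the post-break factors does not change the law of the data.

We measure the error of an estimate $\hat F=(\hat F_t)_{t\le T}$, with $\hat F_t\in\mathbb R^R$, by
$$d(\hat F,F)=\min_{H'H=I}\frac1T\sum_{t=1}^T\|H\hat F_t-F_t\|.$$
This is a pseudometric. Let $d^*\le d$ be the corresponding minimum over all $R\times R$ matrices $H$. We prove upper bounds for $d$ and lower bounds for $d^*$.

### 2.2. A three-step procedure

Let $Q$ be a positive integer and $L=\lfloor T/Q\rfloor$. We treat $R$ and $Q$ as known until Section 4. The procedure has a *sparse version*, for separated breaks, and a *dense version*, for unrestricted breaks.

#### 2.2.1. Step I: Blockwise principal components

Set $h=6$ in the sparse version and $h=\lceil\sqrt L\rceil$ in the dense version. Form $J=4Qh$ blocks
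$$S_j=\{t:\lfloor (j-1)T/J\rfloor<t\le\lfloor jT/J\rfloor\},$$
and collect them into $4Q$ groups of $h$ consecutive blocks. Let $\hat U_j$ be the frame of the $R$ leading left singular vectors of $X_{S_j}$, and let $P_j=\hat U_j\hat U_j'$.

#### 2.2.2. Step II: Selecting and linking the anchors

We select one anchor block $j_g$ in each group $g$.

In the sparse version, split the group into two triples of consecutive blocks. Give the triple $(j-1,j,j+1)$ the score $\|P_{j-1}-P_j\|^2+\|P_j-P_{j+1}\|^2$. The anchor is the middle block of the triple with the smaller score.

In the dense version, fix $a\in\{1,\dots,h\}$ and take the $a$th block of every group.

In both versions, link the anchors by
$$\tilde U_1=\hat U_{j_1},\qquad \tilde U_{g+1}=\hat U_{j_{g+1}}\mathcal O(\hat U_{j_{g+1}}'\tilde U_g).$$

#### 2.2.3. Step III: Estimating the factors

In the sparse version, let $x_t$, for $t$ in group $g$, be the columns of the best rank-$2R$ approximation to that group's data matrix, divided by $\sqrt N$. Let $\hat F_t$ be the longest of the vectors $\tilde U_k'x_t$ with $|k-g|\le1$.

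In the dense version, align each $\hat U_j$ in group $g$ with $\tilde U_g$, and call the result $\check U_j$. Put $\hat F_t^{(a)}=N^{-1/2}\check U_j'X_t$ for $t\in S_j$. Do this for every $a$, and let $\hat F$ be the $\hat F^{(a)}$ that minimizes $\sum_{b=1}^hd(\hat F^{(a)},\hat F^{(b)})$.

## 3. Asymptotic theory

The number $R$ and the positive constants $\underline c,\bar C$ below are fixed. Generic positive constants $c,C$ depend only on them, and $\min\{N,T\}$ is taken sufficiently large.

### 3.1. The two classes of models

**Assumption A1.** The factors are nonrandom. For every interval $S$ with $|S|\ge T^{1/4}$, the eigenvalues of $|S|^{-1}\sum_{t\in S}F_tF_t'$ lie in $[\underline c,\bar C]$.

**Assumption A2.** The errors have mean zero and are independent of the loadings. Moreover:

(i) $E(\sum_{i,t}a_{it}e_{it})^2\le\bar C\sum_{i,t}a_{it}^2$ for all constants $a_{it}$;

(ii) $E\|e_S\|_{\rm sp}^4\le\bar C(N+|S|)^2$ for every interval $S$.

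**Assumption A3.** For all $s,t$, $K_{tt}=I$ and $\|M_{st}-K_{st}\|_2\le\bar CN^{-1/2}$.

Random factors that are independent of the loadings and errors are covered by conditioning. A1 requires neither a constant factor covariance nor distinct eigenvalues. A2 allows heteroskedasticity and weak dependence in both dimensions. Its second part is a moment version of Assumption A8(iv) in Ma and Su (2018).

Call a sequence of dates $s_0<\dots<s_n$ *balanced* if two conditions hold. First, every $K_{s_{l-1}s_l}$ is symmetric with eigenvalues at least $\underline c$. Second, for all $k$ and all nonrandom matrices $B_l$ with $\|B_l\|\le1$,
$$\Big\|E\Big[\sum_{l>k}\operatorname{tr}(B_l\zeta_{s_{l-1}s_l})\,\Big|\,\Lambda_{s_0},\dots,\Lambda_{s_k}\Big]\Big\|_2\le\bar CN^{-1/2}.\tag{3.1}$$
This is a weak dependence condition of the type introduced by Gordin (1969). For nonrandom loadings it is automatic, since the $\zeta_{s_{l-1}s_l}$ vanish.

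**Assumption A4** (sparse breaks). The sample is divided into nonrandom intervals, called regimes, of at least $L$ dates each. The loadings are constant within regimes, and the first dates of the regimes form a balanced sequence.

**Assumption A5** (unrestricted breaks). Every increasing sequence of dates with gaps at most $L$ is balanced. There are numbers $v_1\le\dots\le v_T\le v_1+Q$ such that, for all $u$ and all $s<t$,
$$\|M_{ut}-M_{us}\|_2\le\bar C(v_t-v_s+N^{-1}).\tag{3.2}$$

Let $\mathcal B(Q)$ be the class of models satisfying A1–A4, and $\mathcal B_0(Q)$ its subclass with nonrandom loadings. Let $\mathcal V(Q)$ be the class satisfying A1–A3 and A5. All three classes increase with $Q$. None imposes a minimum break size, and $\mathcal V(Q)$ allows $T-1$ breaks.

For a concrete example, let the $r$th loading of series $i$ be $\lambda_{irt}=\mu_{ir}+\sigma_{ir}z_{irt}$. The constants $\mu_{ir},\sigma_{ir}$ are bounded and normalized so that $K_{tt}=I$. The processes $z_{ir\cdot}$ are independent, with mean zero and unit variance. Given numbers $\rho_{irt}\in(0,1]$, each process follows one of two schemes:

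- *Drift:* it is Gaussian, with $z_{irt}=\rho_{irt}z_{ir,t-1}+(1-\rho_{irt}^2)^{1/2}\eta_{irt}$ and independent standard normal innovations.
- *Replacement:* it keeps its value with probability $\rho_{irt}$, and is otherwise redrawn from its initial distribution, which has a bounded fourth moment.

**Proposition 3.1.** *In this example, suppose that $\prod_{s<u\le t}\min_{i,r}\rho_{iru}$ is bounded away from zero for $0<t-s\le L$. Then A3 and A5 hold for suitable $\underline c,\bar C$. If also $\rho_{irt}=1$ except at the first dates of regimes of length at least $L$, then A4 holds.*

**Remark 3.1.** Under replacement with $\rho_{irt}=1-Q/T$, each loading is redrawn about $Q$ times at its own random dates. When $\mu_{ir}=0$ and $Q\to\infty$, the first and last loading matrices are asymptotically orthogonal.

### 3.2. Rates of convergence

Define $Q_B=\min\{N,T^{1/2}\}$, $Q_V=\min\{N,T^{1/3}\}$ and
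$$r_B(Q)=\sqrt{\frac QN}+\sqrt{\frac QT}+\frac{Q^2}T,\qquad r_V(Q)=\sqrt{\frac QN}+\sqrt{\frac{Q^3}T}.$$

**Proposition 3.2.**

*(i) If $Q\le Q_B$, the sparse version satisfies $\sup_{\mathcal B(Q)}E\,d(\hat F,F)\le Cr_B(Q)$.*

*(ii) If $Q\le Q_V$, the dense version satisfies $\sup_{\mathcal V(Q)}E\,d(\hat F,F)\le Cr_V(Q)$.*

**Remark 3.2.** No condition links $N$ and $T$. For bounded $Q$, both bounds reduce to $N^{-1/2}+T^{-1/2}$. This is the rate that Bai and Ng (2002) obtain for constant loadings, although here every loading may move by a nonvanishing amount.

### 3.3. Lower bounds and the thresholds for consistency

In this subsection $R\ge2$. We take $\underline c$ small enough and $\bar C$ large enough, depending only on $R$. Infima are over all estimators.

**Proposition 3.3.**

*(i) If $3\le Q\le Q_B$, then*
$$\inf_{\hat F}\sup_{\mathcal B(Q)}\Pr\Big\{d^*(\hat F,F)\ge c\big(\sqrt{Q/N}+Q^2/T\big)\Big\}\ge\frac14 .$$

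*(ii) If $3\le Q\le Q_V$, then $\inf_{\hat F}\sup_{\mathcal V(Q)}\Pr\{d^*(\hat F,F)\ge c\,r_V(Q)\}\ge1/4$.*

Thus $r_V(Q)$ is the minimax rate over $\mathcal V(Q)$. Over $\mathcal B(Q)$, the minimax rate is $r_B(Q)$ whenever $N=O(T)$ or $Q^3\ge T$. The remaining term $\sqrt{Q/T}$ does not affect consistency.

Say that the factors are *estimable* over a sequence of classes if some estimator satisfies $d(\hat F,F)\to0$ in probability, uniformly over the class. The following is our main result.

**Theorem 3.4.** *Let $(N,T)\to\infty$, and let $Q=Q_{NT}\le T$.*

*(i) The factors are estimable over $\mathcal B(Q)$ if and only if $Q=o(\min\{N,T^{1/2}\})$. The same is true over $\mathcal B_0(Q)$.*

*(ii) The factors are estimable over $\mathcal V(Q)$ if and only if $Q=o(\min\{N,T^{1/3}\})$.*

*Both statements remain true with $d^*$ in place of $d$.*

**Remark 3.3.** The rates can be read link by link. Each link has a centered error of order $N^{-1/2}$, and $Q$ such errors add up to $\sqrt{Q/N}$. An anchor of length $\tau$ also has a bias of order $1/\tau$ from serial correlation. With sparse breaks we can take $\tau\asymp L$, for a total of $Q^2/T$. With unrestricted breaks, movement inside the anchor adds a bias of order $\tau/L$. The best length is then $\sqrt L$, for a total of $\sqrt{Q^3/T}$.

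**Remark 3.4.** The lower bounds hold even when the break dates are known. The terms involving $T$ come from pairs of Gaussian models whose data have exactly the same distribution for every $N$. Neither better break dates nor more series can remove them.

## 4. Practical issues

### 4.1. Determination of the number of factors

Split the sample into intervals $S$ with $T^{1/4}\le|S|\le3T^{1/4}$. Let $\bar\mu_r$ be the average over these intervals of the $r$th largest eigenvalue of $X_SX_S'/(N|S|)$. Put $\ell=\ln\min\{N,T\}$ and $\hat R=\#\{r:\bar\mu_r>1/\ell\}$.

**Proposition 4.1.** *$\Pr(\hat R=R)\to1$ uniformly over $\mathcal B(Q)\cup\mathcal V(Q)$ and $Q\le T^{1/2}$.*

### 4.2. Choice of the tuning parameter $Q$

We use the method of Lepskii (1990). Let $(r,\bar Q)$ be $(r_B,Q_B)$ or $(r_V,Q_V)$, according to the version. For each power of two $q\le\bar Q$, let $\hat F^{[q]}$ be the estimator with tuning parameter $q$. Let $\hat Q$ be the smallest such $q$ for which $d(\hat F^{[q]},\hat F^{[k]})\le2\ell^2r(k)$ at all larger grid points $k$.

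**Proposition 4.2.** *$\Pr\{d(\hat F^{[\hat Q]},F)\le C\ell^2r(Q)\}\to1$ uniformly over the corresponding class and $Q\le\bar Q/2$.*

## 5. Conclusion

We have found how much loading instability a large factor model can bear before its factors cease to be comparable over time. The thresholds are $\min\{N,T^{1/2}\}$ for separated breaks and $\min\{N,T^{1/3}\}$ for unrestricted breaks, and linked blockwise principal components attain both. Beyond them, consistency requires information that our classes leave out, such as known stable series or restrictions on the factor dynamics. We have not studied finite-sample performance. We also leave open the exact rate for sparse breaks when $N/T\to\infty$ and $Q^3/T\to0$.

## Appendix A. Proofs

### A.1. Technical lemmas

**Lemma A.1.** *Let $K$ be symmetric with eigenvalues in $[\underline c,1]$. There is a linear map $\mathcal L_K$ into the skew-symmetric matrices, of norm at most $C$, with the following property. For $a=1,2$, let $W_a=U_a(W_a'W_a)^{1/2}$, where $U_a$ is a frame. Put $D_{aa}=W_a'W_a-I$ and $D_{12}=D_{21}'=W_1'W_2-K$. Then*
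$$\big\|\mathcal O(U_1'U_2)-I-\mathcal L_K\big((W_2-W_1)'(W_2+W_1)\big)\big\|\le C\max_{a,b}\|D_{ab}\|^2 .$$

**Proof.** The argument of $\mathcal L_K$ has symmetric part $D_{22}-D_{11}$ and skew-symmetric part $D_{21}-D_{12}$. For small $D$,
$$U_1'U_2=(I+D_{11})^{-1/2}(K+D_{12})(I+D_{22})^{-1/2}=K+Y+O(\|D\|^2),$$
where $Y=D_{12}-\frac12D_{11}K-\frac12KD_{22}$. The map $\mathcal O(B)=B(B'B)^{-1/2}$ is smooth near the compact set of admissible $K$. Hence $\mathcal O(U_1'U_2)=I+\Omega+O(\|D\|^2)$, uniformly in $K$.

Differentiating the polar decomposition shows that $\Omega$ is skew-symmetric and $Y-\Omega K$ is symmetric. Therefore
$$\Omega K+K\Omega=Y-Y'=D_{12}-D_{21}+\tfrac12\{(D_{22}-D_{11})K-K(D_{22}-D_{11})\}.$$
Diagonalizing $K$ shows that this equation has a unique solution, of norm at most $\|Y-Y'\|/(2\underline c)$. It defines $\mathcal L_K$. When $\|D\|\ge c$, the claimed bound holds because its left side is at most $C(1+\|D\|)$. ∎

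Whenever $K_{st}$ is symmetric with eigenvalues at least $\underline c$, put $\xi_{st}=\mathcal L_{K_{st}}(\zeta_{st})$. This is well defined, since A3 gives $\|K_{st}\|_{\rm sp}\le1$. Also $E\zeta_{st}=0$, so $\|\xi_{st}\|_2\le CN^{-1/2}$. For skew-symmetric $\xi$, the matrix $e^\xi$ is orthogonal, and
$$\|e^\xi-I\|\le\|\xi\|,\qquad\|e^\xi-I-\xi\|\le\|\xi\|^2.\tag{A.1}$$

For an interval $S$ with first date $s$, define
$$\omega_S=\max_{t\in S}\max_u\|M_{ut}-M_{us}\|_2,\qquad\beta_S=\omega_S+|S|^{-1}+N^{-1}.$$
By A3, $\beta_S\le C$.

**Lemma A.2.** *Assume A1–A3. For each interval $S$ with $|S|\ge T^{1/4}$ there is a frame $U_S$, spanning the leading $R$-dimensional left singular space of $X_S$, such that the following hold.*

*(i) $E\,|S|^{-1}\sum_{t\in S}\|N^{-1/2}U_S'X_t-F_t\|\le C(N^{-1/2}+\beta_S)$.*

*(ii) If the loadings are constant on $S$, then $E\|U_S-N^{-1/2}\Lambda_s\|^2\le C\beta_S$.*

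*(iii) Let $S_1,S_2$ be any two such intervals, with first dates $s_1,s_2$. If $K_{s_1s_2}$ is symmetric with eigenvalues at least $\underline c$, then*
$$E\|\mathcal O(U_{S_1}'U_{S_2})-\exp(\xi_{s_1s_2})\|\le C(\beta_{S_1}+\beta_{S_2}).$$

**Proof.** For (i) and (ii), take $S_1=S_2=S$. Write $\beta=\beta_{S_1}+\beta_{S_2}$, $\tau_a=|S_a|$ and $Z_a=(N\tau_a)^{-1/2}X_{S_a}$. Let $\Phi_a$ have rows $\tau_a^{-1/2}F_t'$, $t\in S_a$, and put $A_a=\Phi_a(\Phi_a'\Phi_a)^{-1}$. Both have bounded norm by A1. Define
$$\epsilon=\max_{a,b}\|Z_a'Z_b-\Phi_aK_{s_as_b}\Phi_b'\|_{\rm sp}.$$

*Step 1: the size of $\epsilon$.* The $(t,u)$ entry of the matrix inside the norm is $(\tau_a\tau_b)^{-1/2}$ times
$$F_t'(M_{tu}-K_{s_as_b})F_u+N^{-1}(F_t'\Lambda_t'e_u+e_t'\Lambda_uF_u)+N^{-1}e_t'e_u .$$
We have $\|M_{tu}-M_{s_as_b}\|_2\le\omega_{S_a}+\omega_{S_b}$. By A2(i), $E(N^{-1}F_t'\Lambda_t'e_u)^2\le C\|F_t\|^2/N$. Bound the first two terms in Frobenius norm, using A3, and the third in spectral norm, using A2(ii). This gives
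$$\|\epsilon\|_2\le C(N^{-1/2}+\beta),\qquad E\epsilon^2\le C\beta.\tag{A.2}$$

*Step 2: comparison with regression on the true factors.* Let $\hat U_a$ be the leading left singular frame of $Z_a$, and $\Pi_a$ the projector on the corresponding right singular vectors. Put
$$\bar W_a=Z_aA_a,\qquad W_a=Z_a\Pi_aA_a=\hat U_a\hat U_a'\bar W_a,\qquad U_{S_a}=\hat U_a\mathcal O(\hat U_a'\bar W_a).$$
Then $W_a=U_{S_a}(W_a'W_a)^{1/2}$, and $U_{S_a}$ does not depend on the other interval.

Weyl's inequality gives $\|(I-\Pi_a)Z_a'Z_a\|_{\rm sp}\le\epsilon$, so $\|(I-\Pi_a)\Phi_a\Phi_a'\|_{\rm sp}\le2\epsilon$. Multiplying on the right by $A_a$ gives $\|(I-\Pi_a)\Phi_a\|\le C\epsilon$. It follows that
$$\|(I-\Pi_a)A_a\|\le C\min(\epsilon,1),\qquad\|(I-\Pi_a)Z_a'Z_b\|_{\rm sp}\le C\epsilon .$$
Since $I-\Pi_a$ is idempotent, these bounds multiply to give $\|(\bar W_a-W_a)'Z_b\|\le C\min(\epsilon^2,\epsilon)$. Both $W_b$ and $\bar W_b$ equal $Z_b$ times a bounded matrix. Hence
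$$\|W_a'W_b-\bar W_a'\bar W_b\|\le C\min(\epsilon^2,\epsilon),\qquad\|W_a-\bar W_a\|\le C\epsilon.\tag{A.3}$$
The definition of $\epsilon$ gives $\|\bar W_a'\bar W_b-K_{s_as_b}\|\le C\epsilon$. Also $\|U_{S_a}-W_a\|\le\|I-W_a'W_a\|$. Therefore
$$\|W_a'W_b-K_{s_as_b}\|\le C\epsilon,\qquad\|U_{S_a}-\bar W_a\|\le C\epsilon.\tag{A.4}$$

*Step 3: the regression error.* Write $\bar W_a=\bar\Lambda_a+V_a$, where
$$\bar\Lambda_a=N^{-1/2}\sum_{t\in S_a}\Lambda_tB_{at},\quad B_{at}=\tau_a^{-1}F_tF_t'(\Phi_a'\Phi_a)^{-1},\quad V_a=(N\tau_a)^{-1/2}e_{S_a}A_a .$$
Since $\sum_tB_{at}=I$ and $\sum_t\|B_{at}\|\le C$, we have $E\|\bar\Lambda_a'\bar\Lambda_b-M_{s_as_b}\|\le C\beta$. By A2(i), applied conditionally on the loadings,
$$E\|V_a\|^2\le C/\tau_a,\qquad\|\bar\Lambda_a'V_b\|_2\le C(N\tau_b)^{-1/2}\le C\beta .$$
Together with (A.2) and (A.3), these bounds yield
$$E\|W_a'W_b-M_{s_as_b}\|\le C\beta.\tag{A.5}$$

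*Step 4: conclusions.* For (iii), apply Lemma A.1. Its remainder has expectation at most $C\beta$ by (A.2) and (A.4). By (A.5), its linear term is within $C\beta$ of $\xi_{s_1s_2}$ in expected norm. Then use (A.1).

Part (ii) follows from (A.4), (A.2) and the bound on $V_a$, because $\bar\Lambda_a=N^{-1/2}\Lambda_s$.

The average in (i) is at most $\|U_S'Z_1-\Phi_1'\|$. If $\epsilon\le1$, this is at most $C\epsilon$, by (A.4) and $\|\bar W_1'Z_1-\Phi_1'\|\le C\epsilon$. If $\epsilon>1$, the same bound follows from $\|Z_1\|_{\rm sp}^2\le C+\epsilon$. Now use (A.2). ∎

**Lemma A.3.** *Assume A3. Let $s_0<\dots<s_n$ be balanced, and put $\xi_l=\xi_{s_{l-1}s_l}$ and $H_k=e^{\xi_1}\cdots e^{\xi_k}$. Then $E\|H_k-I\|\le C(\sqrt{n/N}+n/N)$ for all $k\le n$.*

**Proof.** Let $g_k=E[\sum_{l>k}\xi_l\mid\Lambda_{s_0},\dots,\Lambda_{s_k}]$. Applying (3.1) to each entry gives $\|g_k\|_2\le CN^{-1/2}$. The matrices $m_l=\xi_l+g_l-g_{l-1}$ are martingale differences with $\|m_l\|_2\le CN^{-1/2}$. With $H_0=I$, summation by parts gives
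$$H_k-I=\sum_{l\le k}H_{l-1}m_l+(g_0-H_kg_k)+\sum_{l\le k}(H_l-H_{l-1})g_l+\sum_{l\le k}H_{l-1}(e^{\xi_l}-I-\xi_l).$$
Each $H_{l-1}$ is orthogonal and predictable, so the first sum has second moment at most $Cn/N$. The second term has expected norm at most $CN^{-1/2}$. By (A.1) and the Cauchy–Schwarz inequality, each summand in the last two sums has expected norm at most $C/N$. ∎

**Lemma A.4.** *Let $U_1,U_2,U_3$ be frames, $P_a=U_aU_a'$ and $O_{ab}=\mathcal O(U_a'U_b)$.*

*(i) $\|O_{12}O_{23}-O_{13}\|\le C(\|P_1-P_2\|^2+\|P_2-P_3\|^2)$.*

*(ii) If $U_1,U_2$ are aligned, then $\|U_1'x-U_2'x\|\le\|(I-P_1)x\|+\|(I-P_2)x\|$ for every $x$.*

**Proof.** (i) Let $\sigma_r\in[0,1]$ be the singular values of $U_a'U_b$. Then
$$\|O_{ab}-U_a'U_b\|\le\sum_r(1-\sigma_r^2)=\tfrac12\|P_a-P_b\|^2 .$$
Moreover, $U_1'U_3-U_1'U_2U_2'U_3=U_1'(I-P_2)^2U_3$ has norm at most $\|P_1-P_2\|\|P_2-P_3\|$. The triangle inequality gives the claim.

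(ii) Let $A=U_1'U_2=U_2'U_1$. Then
$$(I+A)(U_1'x-U_2'x)=U_1'(I-P_2)x-U_2'(I-P_1)x,$$
and $\|(I+A)^{-1}\|_{\rm sp}\le1$. ∎

### A.2. Proof of Proposition 3.1

Put $w_t=-\sum_{1<u\le t}\ln\min_{i,r}\rho_{iru}$, so that $w_T\le CQ$. For $s\le t$, let $k_{ir}(s,t)=k_{ir}(t,s)=\prod_{s<u\le t}\rho_{iru}$. Then
$$K_{st}=N^{-1}\sum_i\big\{\mu_i\mu_i'+\operatorname{diag}_r(\sigma_{ir}^2k_{ir}(s,t))\big\}.$$
This matrix is symmetric with eigenvalues at least $e^{-|w_t-w_s|}$. Independence across $i$ and bounded fourth moments give A3.

For $s<t$, we have $\|K_{ut}-K_{us}\|\le C(w_t-w_s)$ and
$$E\|\lambda_{iu}\|^2\|\lambda_{it}-\lambda_{is}\|^2\le C(w_t-w_s).$$
For a drifting coordinate, the last bound follows from the Cauchy–Schwarz inequality and Gaussian fourth moments. For a replaced coordinate, it follows by conditioning on the replacement dates. Thus $\|M_{ut}-M_{us}\|_2\le C\{w_t-w_s+\sqrt{(w_t-w_s)/N}\}$. This gives (3.2) with $v_t$ a constant multiple of $w_t$.

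Let $\mathcal F_u$ denote the history up to $u$. For $t\ge u$,
$$E[z_{irt}\mid\mathcal F_u]=k_{ir}(u,t)z_{iru},\qquad E[z_{irt}^2-1\mid\mathcal F_u]=k_{ir}(u,t)^p(z_{iru}^2-1),$$
with $p=2$ for drift and $p=1$ for replacement. Hence, for $u\le s<t$ and any coordinates $r,q$,
$$\big|E[(\lambda_{irt}-\lambda_{irs})(\lambda_{iqt}+\lambda_{iqs})\mid\mathcal F_u]\big|\le C\{k_{ir}(u,s)-k_{ir}(u,t)\}(1+\|z_{iu}\|^2).$$
These bounds telescope along any increasing sequence of dates. The sum in (3.1), conditioned on $\mathcal F_{s_k}$, is therefore an average of $N$ independent centered variables with bounded variances. Conditioning further on the smaller $\sigma$-field proves (3.1) for every increasing sequence. Both claims follow. ∎

### A.3. Proof of Proposition 3.2

Every block has at least $T^{1/4}$ dates, and every group has at most $L/2$. Write $U_j=U_{S_j}$ and $\beta_j=\beta_{S_j}$. Then $\tilde U_g=U_{j_g}G_g'$ for orthogonal matrices $G_g$, and Step II gives
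$$G_{g+1}=G_g\mathcal O(U_{j_g}'U_{j_{g+1}}).$$
The loss is unchanged by a common rotation, so we may take $G_1=I$. We use repeatedly that two products of orthogonal matrices differ in norm by at most the sum of the differences of their factors.

**Part (i).** Put $\beta=Q/T+1/N$. Call a block or group *clean* if it lies within one regime. Every regime contains a whole group. Consequently, the first and last groups are clean, and a group that is not clean meets exactly two regimes and has two clean neighbors. Clean blocks have $\beta_j\le C\beta$. By Lemma A.2(ii), blocks $j,k$ in the same regime satisfy
$$E\|P_j-P_k\|^2\le C\beta.\tag{A.6}$$

Let $g<k$ be successive clean groups. Let $\xi=\xi_{st}$, where $s,t$ are the first dates of their regimes; thus $\xi=0$ if the regimes coincide. We claim that
$$E\|\mathcal O(U_{j_g}'U_{j_k})-e^\xi\|\le C\beta,\qquad E\|G_g'G_k-e^\xi\|\le C\beta.\tag{A.7}$$
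At most three groups are involved, so there are at most eight possible selections of anchors. It suffices to bound the error on each selection event by a variable with expectation at most $C\beta$.

Lemma A.2(iii) gives the first bound, and also the second when $k=g+1$. Suppose that $k=g+2$, and let $j$ be the anchor of the middle group. If block $j$ is clean, apply Lemma A.2(iii) to both links, one of which stays within a regime.

If block $j$ is not clean, then block $j-1$ lies in the regime of group $g$, and block $j+1$ in that of group $k$. The other triple of the middle group lies within one regime, so its score $\sigma$ satisfies $E\sigma\le C\beta$ by (A.6). On the event that $j$ is selected, its own score is at most $\sigma$. Therefore
$$\|P_{j_g}-P_j\|^2+\|P_j-P_{j_k}\|^2\le2\big(\sigma+\|P_{j_g}-P_{j-1}\|^2+\|P_{j+1}-P_{j_k}\|^2\big).$$
By Lemma A.4(i) and (A.6), the two links differ from the direct link by a variable with expectation at most $C\beta$. This proves (A.7).

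The clean groups visit all regimes in order, and there are at most $2Q$ regimes. By (A.7) and Lemma A.3, every clean group satisfies
$$E\|G_g-I\|\le C(\sqrt{Q/N}+Q\beta).\tag{A.8}$$

Now consider Step III on a group $g$ with date set $S$. The common component on $S$ has rank at most $2R$. Hence the matrix with columns $x_t-N^{-1/2}\Lambda_tF_t$ has rank at most $4R$ and spectral norm at most $2N^{-1/2}\|e_S\|_{\rm sp}$.

For $t\in S$, let $g^*=g$ if $g$ is clean. Otherwise, let $g^*$ be the neighboring group in the regime of $t$. Put $\delta_t=\|x_t-U_{j_{g^*}}F_t\|$. The preceding bound, A2(ii) and Lemma A.2(ii) give
$$E\,|S|^{-1}\sum_{t\in S}\delta_t\le C\sqrt\beta.\tag{A.9}$$

Let $k$ be the group chosen for $t$ in Step III. The residual of $x_t$ from the span of $\tilde U_k$ is no longer than its residual from the span of $\tilde U_{g^*}$, which is at most $\delta_t$.

If $|k-g^*|\le1$, these two frames are aligned. Otherwise $g$ is not clean and $\{k,g^*\}=\{g-1,g+1\}$. In that case $\tilde U_k$ is within
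$$\Delta=\|G_{g-1}'G_{g+1}-\mathcal O(U_{j_{g-1}}'U_{j_{g+1}})\|$$
of a frame with the same span that is aligned with $\tilde U_{g^*}$. We have $\Delta\le C$, and $E\Delta\le C\beta$ by (A.7). Set $\Delta=0$ if $g$ is clean.

In either case, Lemma A.4(ii) gives $\|\hat F_t-\tilde U_{g^*}'x_t\|\le2\delta_t+\Delta\|x_t\|$. Thus
$$\|\hat F_t-F_t\|\le C\delta_t+(\Delta+\|G_{g^*}-I\|)\|F_t\|.$$
Averaging over $t$ and using A1, (A.8) and (A.9), we obtain
$$E\,d(\hat F,F)\le C(\sqrt{Q/N}+Q\beta+\sqrt\beta)\le Cr_B(Q).$$

**Part (ii).** Fix $a$. The first dates of the anchors are nonrandom and form a balanced sequence. Lemmas A.2(iii) and A.3 give
$$E\|G_g-I\|\le C\Big(\sqrt{Q/N}+\sum_k\beta_{j_k}\Big).$$
Aligning block $j$ with its anchor adds at most $C(N^{-1/2}+\beta_j+\beta_{j_g})$ to this bound. By Lemma A.2(i),
$$E\,d(\hat F^{(a)},F)\le C\Big(\sqrt{Q/N}+\sum_k\beta_{j_k}+J^{-1}\sum_j\beta_j\Big).$$
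Each block is an anchor for exactly one $a$. Block lengths are of order $\sqrt L$, so (3.2) gives $\sum_j\beta_j\le C(Q+J/N+J/\sqrt L)$. Hence $\bar d=h^{-1}\sum_ad(\hat F^{(a)},F)$ satisfies
$$E\bar d\le C(\sqrt{Q/N}+Q/\sqrt L)\le Cr_V(Q).$$
Finally, by the triangle inequality and the definition of $\hat F$,
$$d(\hat F,F)\le h^{-1}\sum_bd(\hat F,\hat F^{(b)})+\bar d\le h^{-2}\sum_{a,b}d(\hat F^{(a)},\hat F^{(b)})+\bar d\le3\bar d.\qquad∎$$

### A.4. Proof of Proposition 3.3

We use the two-point method (Tsybakov, 2009, Chapter 2). Let $p=\lfloor Q/3\rfloor$, and cut the sample at the dates $\lfloor kT/(3p)\rfloor$ into regimes $k=1,\dots,3p$. Their lengths lie between $L$ and $3L$. Given matrices $H_k$, let $HF$ be the path equal to $H_kF_t$ in regime $k$. Let $\operatorname{Rot}(\theta)$ rotate the first two coordinates by the angle $\theta$.

Call $F$ *regular* if it satisfies A1 with eigenvalues in $[1/2,2]$ and $T^{-1}\sum_t\|F_t\|^4\le4R^2$. The path that cycles through the coordinate vectors multiplied by $\sqrt R$ is regular. So is an i.i.d. $N(0,I)$ path, with probability tending to one, by exponential tail bounds and a union bound over intervals.

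**Lemma A.5.** *Let $F$ be regular.*

*(i) There is $c>0$ such that $HF$ satisfies A1 whenever each $H_k$ is within $c$ of an orthogonal matrix and $\|H_{k+1}-H_k\|\le c$.*

*(ii) Suppose that $H_k=I$ for $k\le p$ and $H_k=H_*$ for $k>2p$, with $H_*$ orthogonal. Then every $\hat F$ satisfies $d^*(\hat F,F)+d^*(\hat F,HF)\ge c\|H_*-I\|$.*

**Proof.** (i) Split any interval in A1 into pieces of between $T^{1/4}$ and $3T^{1/4}$ dates. Each piece meets at most two regimes, so on it $H_k$ is within $2c$ of one orthogonal matrix. For small $c$, the second moment matrix of $HF$ on each piece has eigenvalues in $[1/4,3]$. The same then holds on their union.

(ii) Let $\delta$ be the left side, with the two minima attained at $D_0$ and $D_1$. Choose an $R\times2R$ matrix $(A,B)$ with orthonormal rows and $AD_0+BD_1=0$. Then $T^{-1}\sum_t\|AF_t+B(HF)_t\|\le\delta$.

For any matrix $D$, Hölder's inequality gives
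$$\sum\|DF_t\|^2\le\Big(\sum\|DF_t\|\Big)^{2/3}\Big(\sum\|DF_t\|^4\Big)^{1/3}.$$
By regularity, $T^{-1}\sum\|DF_t\|\ge c\|D\|$ when the sum runs over the first or the last third of the sample. Hence $\|A+B\|+\|A+BH_*\|\le C\delta$.

Since $AA'+BB'=I$, we get $\|2BB'-I\|\le C\delta$. For small $\delta$, this makes $B^{-1}$ bounded, and so $\|H_*-I\|\le C\delta$. For $\delta\ge c$ the claim is trivial. ∎

Centered Gaussian errors whose joint covariance has spectral norm at most 2 satisfy A2. Indeed, adding an independent centered Gaussian matrix turns them into i.i.d. $N(0,2)$ errors. By Jensen's inequality this can only increase the moment in A2(ii), and the i.i.d. bound is standard (Vershynin, 2018, Theorem 4.4.5).

Fix a regular $F$ and a small constant $c_1$. We construct three pairs of models. In each pair, model 0 has factors $F$ and model 1 has factors $HF$. The series are i.i.d. and centered Gaussian, with errors independent of the loadings.

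**Pair 1.** In both models, the regime loadings $(\alpha_{ik})_k$ of series $i$ have block tridiagonal covariance $\Sigma_0$, with diagonal blocks $I$ and adjacent blocks $I/4$. The errors are i.i.d. $N(0,1)$. Set
$$H_k=\operatorname{Rot}\big(\theta\min\{(k-p)_+,p\}\big),\qquad H_*=\operatorname{Rot}(p\theta).$$
The data in model 1 can also be generated from the factors $F$ and the loadings $H_k'\alpha_{ik}$. Let $\Sigma_1$ be the covariance of these loadings. Both $\Sigma_0$ and $\Sigma_1$ have eigenvalues in $[1/2,3/2]$, and
$$\|\Sigma_1-\Sigma_0\|^2\le p\theta^2,\qquad\|\Sigma_1-\Sigma_0\|_{\rm sp}\le\theta/2 .$$
The Kullback–Leibler divergence between the laws of the data is at most that between the laws of the loadings, which is at most $CNp\theta^2$. Take $\theta=c_1(Np)^{-1/2}$. By Pinsker's inequality the total variation distance is at most $1/2$, while $\|H_*-I\|\asymp\sqrt{Q/N}$.

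**Pair 2.** Use the same loadings and rotations with $\theta=c_1/L$. Let $\mathbf F$ be the block diagonal $T\times3pR$ matrix whose $k$th block has rows $F_t'$ for $t$ in regime $k$. Then $\|\mathbf F\|_{\rm sp}^2\le6L$.

In model $m$, the common component of a series has covariance $\Gamma_m=\mathbf F\Sigma_m\mathbf F'$, and $\|\Gamma_1-\Gamma_0\|_{\rm sp}\le3c_1\le1/2$. Give each error series covariance $I$ in model 0 and $I+\Gamma_0-\Gamma_1$ in model 1. The data then have the same law in both models, while $\|H_*-I\|\asymp Q^2/T$.

**Pair 3.** Put $b=\lfloor\sqrt L\rfloor$ and $\delta=c_1/b$. Let $D_1,D_2$ be the $R\times R$ matrices that vanish outside their upper left blocks
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Each loading is the sum of a slow and a fast component. In model 0, the slow components $\alpha_{ik}$ have block tridiagonal covariance $\Sigma$, with diagonal blocks $(1-3\delta)I$ and
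$$\operatorname{Cov}(\alpha_{ik},\alpha_{i,k+1})=A_k=\tfrac14\big\{I+\tfrac12(-1)^{k-p}D_1\big\}.$$
Since $\|A_k\|_{\rm sp}\le3/8$, the matrix $\Sigma$ is positive definite.

Call $k$ *special* if $p<k\le2p$ and $k-p$ is odd. Set $Y_k=I+\delta D_2$ for special $k$, and $Y_k=I$ otherwise. Define
$$O_1=I,\qquad O_{k+1}=O_k\mathcal O(Y_kA_kY_{k+1}),\qquad H_k=O_kY_k^{-1}.$$
In model 1 the slow components are $O_kY_k\alpha_{ik}$. Their inner products with $H_kF_t$ equal $\alpha_{ik}'F_t$, as in model 0. By the choice of $O_k$, their adjacent covariances are symmetric with eigenvalues at least $(1-\delta)/8$. In both models, the variances of the slow components lie between $(1-5\delta)I$ and $I$.

For special $k$, the upper left blocks of $Y_{k-1}A_{k-1}Y_k$ and $Y_kA_kY_{k+1}$ are
$$\frac18\begin{pmatrix}3&3\delta\\\delta&1\end{pmatrix}\quad\text{and}\quad\frac18\begin{pmatrix}1&3\delta\\\delta&3\end{pmatrix}.$$
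A $2\times2$ matrix $B$ with positive trace and determinant has as its polar factor the rotation by $\arctan\{(B_{21}-B_{12})/\operatorname{tr}B\}$. Both displayed matrices therefore give the same angle, $-\arctan(\delta/2)$. All other links have polar factor $I$. Hence
$$H_*=\operatorname{Rot}\big(-2\lceil p/2\rceil\arctan(\delta/2)\big),\qquad\|H_*-I\|\asymp Q/\sqrt L\asymp\sqrt{Q^3/T}.$$

To define the fast components, divide each regime into cells of between $b$ and $2b$ dates. On each cell, add to the loading of each series an independent Gaussian vector whose variance brings the total variance to $I$. This adds to the covariance of a series a matrix $\Psi_m$ that is block diagonal over cells, with $\|\Psi_m\|_{\rm sp}\le5\delta\cdot4b\le1/2$. Give each error series covariance $I-\Psi_m$. In both models, every observed series is then $N(0,\mathbf F\Sigma\mathbf F'+I)$.

**Membership in the classes.** A1 follows from Lemma A.5(i), A2 was checked above, and A3 follows from independence across $i$. Dates at most $L$ apart lie in the same or adjacent regimes. For any two dates in such regimes, $K_{st}$ is symmetric and uniformly positive definite.

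For (3.1), regard each regime in Pairs 1 and 2 as one cell with no fast component. Condition on all slow and fast components up to the regime and cell of $s_k$. A later term $\zeta_{st}$ has conditional mean zero in each of three cases:

- $s$ and $t$ share a cell, so that $\zeta_{st}=0$;
- $s$ and $t$ lie in two later cells of one regime, so that $\Lambda_s$ and $\Lambda_t$ are conditionally exchangeable;
- $s$ lies at least two regimes after $s_k$, so that $\zeta_{st}$ is centered and independent of the conditioning variables.

At most three terms remain, and each has $\|\zeta_{st}\|_2\le CN^{-1/2}$. This proves (3.1).

For (3.2), consider the step function that jumps by 1 between regimes and by $1/b$ between other cells. Its total increase is at most $3p+T/b^2\le CQ$. The quantity $\|M_{ut}-M_{us}\|_2$ is always at most $C$, and it is zero if $s,t$ share a cell. If they share a regime, it is at most $C(\delta+\sqrt{\delta/N})\le C(1/b+1/N)$. A constant multiple of the step function therefore serves as $v_t$.

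Thus Pairs 1 and 2 lie in $\mathcal B(Q)$, and Pairs 1 and 3 lie in $\mathcal V(Q)$.

**Conclusion.** By Lemma A.5(ii), the events $\{d^*(\hat F,F)<c\|H_*-I\|/2\}$ and $\{d^*(\hat F,HF)<c\|H_*-I\|/2\}$ are disjoint. Within each pair, the total variation distance is at most $1/2$. So in one of the two models the corresponding event fails with probability at least $1/4$. For each class, take the pair with the larger separation. ∎

### A.5. Proof of Theorem 3.4

Sufficiency follows from Proposition 3.2. For necessity, let $\bar Q$ be $Q_B$ or $Q_V$, and suppose that $Q\ge\varepsilon\bar Q$ along a subsequence, with $0<\varepsilon<1/2$. The classes are nested, so we may take $Q=\lceil\varepsilon\bar Q\rceil$. Proposition 3.3 then settles $\mathcal B(Q)$ and $\mathcal V(Q)$.

It remains to treat $\mathcal B_0(Q)$. Suppose that $\hat F$ is uniformly consistent over this class in $d^*$. Along a further subsequence, one of two cases holds.

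*Case 1: $Q/N\to0$ and $Q\asymp\sqrt T$.* Take either model of Pair 2, with factor path $f$ and regime loading matrices $\alpha_k$. Put $M_k=\alpha_k'\alpha_k/N$ and $U_k=N^{-1/2}\alpha_kM_k^{-1/2}$. Let $G_1=I$ and $G_{k+1}=G_k\mathcal O(U_k'U_{k+1})$. The same common component is generated by the loadings $\sqrt NU_kG_k'$ and the factors $f_t^\circ=G_kM_k^{1/2}f_t$.

By Chebyshev's inequality, with probability at least $1-CQ/N$, all $M_k$ and $\alpha_k'\alpha_{k+1}/N$ are within a small constant of their means. Conditionally on such loadings, the new representation belongs to $\mathcal B_0(Q)$; here A1 follows from Lemma A.5(i). Hence $d^*(\hat F,f^\circ)\to0$ in probability.

Lemmas A.1 and A.3 give $E\|G_kM_k^{1/2}-I\|\le C\sqrt{Q/N}\to0$. So $d^*(\hat F,f)\to0$ in probability in both models of Pair 2. This contradicts Lemma A.5(ii), since the two models have the same law and $\|H_*-I\|$ is bounded away from zero.

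*Case 2: $Q\asymp N$.* Let $(E_1,E_2,E_3)$ have $N$ rows and orthonormal columns, in blocks of widths $2$, $2$ and $R-2$. Let $\mathsf J$ be the $2\times2$ rotation by $\pi/2$. Put $\delta_k=1/(2N)$ for $p<k\le2p$, and $\delta_k=0$ otherwise. Define
$$u_k=E_1\cos(k\pi/4)+E_2\sin(k\pi/4),\qquad u_k^\dagger=u_k\cos\delta_k+u_{k+2}\mathsf J\sin\delta_k,$$
and the frames $U_k=(u_k,E_3)$ and $U_k^\dagger=(u_k^\dagger,E_3)$. Direct calculation gives $u_k'u_{k+1}=2^{-1/2}I$ and
$$u_k^{\dagger\prime}u_{k+1}^\dagger=2^{-1/2}\{\cos(\delta_k-\delta_{k+1})I-\sin(\delta_k+\delta_{k+1})\mathsf J\}.$$
Set $H_1=I$ and $H_{k+1}=H_k\mathcal O(U_k^{\dagger\prime}U_{k+1}^\dagger)$. All these rotations turn in the same direction. So $H$ has the form required in Lemma A.5(ii), and $\|H_*-I\|\asymp Q/N$ is bounded away from zero.

Draw $F$ and $F^\dagger$ as i.i.d. $N(0,I)$ paths, and let the errors be independent over time and of the factors. Consider two models:

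- Model 0 has loadings $\sqrt NU_k$, factors $F$ and errors $N(0,I)$.
- Model 1 has loadings $\sqrt NU_k^\dagger H_k'$, factors $HF^\dagger$ and errors $N(0,\,I+NU_kU_k'-NU_k^\dagger U_k^{\dagger\prime})$.

The last covariance has eigenvalues in $[1/2,3/2]$, because $\|U_kU_k'-U_k^\dagger U_k^{\dagger\prime}\|_{\rm sp}=\sin\delta_k$. Conditionally on a regular draw of $F$ or $F^\dagger$, each model belongs to $\mathcal B_0(Q)$.

Unconditionally, the data have the same law in both models, so we can couple the models to have the same $X$. Both $F_t$ and $F_t^\dagger$ are then within $CN^{-1/2}$ of $N^{-1/2}U_k'X_t$ in expected norm. Uniform consistency therefore gives $d^*(\hat F,F)+d^*(\hat F,HF)\to0$ in probability. This again contradicts Lemma A.5(ii). ∎

### A.6. Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, there are $n\asymp T^{3/4}$ intervals, and $\sum_S\omega_S\le C(Q+n/N)$ in either class. Let $\bar\epsilon$ be the average over the intervals of the quantity $\epsilon$ in the proof of Lemma A.2. By (A.2), $E\bar\epsilon\le C(N^{-1/2}+T^{-1/4})=o(1/\ell)$. Weyl's inequality gives $\bar\mu_R\ge\underline c-\bar\epsilon$ and $\bar\mu_{R+1}\le\bar\epsilon$. Markov's inequality completes the proof.

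For Proposition 4.2, let $q^*\le2Q$ be the smallest grid point that is at least $Q$. The classes are nested and the grid has $O(\ell)$ points. By Proposition 3.2 and Markov's inequality, with probability at least $1-C/\ell$,
$$d(\hat F^{[q]},F)\le\ell^2r(q)\quad\text{for all grid points }q\ge q^*.$$
On this event $\hat Q\le q^*$, since $r$ is increasing. Hence $d(\hat F^{[\hat Q]},F)\le3\ell^2r(q^*)\le C\ell^2r(Q)$. ∎
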